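# Content Creation with Spillovers: A Shorter Route to the Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

When one creator's effort improves the content of others, a platform must take these spillovers into account as it divides user attention. Ohayon, Taitler, and Ben-Porat (2026) showed that the resulting design problem is hard in general, yet can be approximated efficiently when spillovers are bounded or the interaction graph is random. We give a simpler, self-contained proof of both guarantees, for the same algorithms. For random graphs, a one-line budget inequality and a fixed cost threshold replace the analysis of exceptional players and order statistics. For bounded spillovers, a single comparison of maximizers handles every incentive argument. The only outside result we use is Hoeffding's inequality. The proofs also yield more: the error on random graphs drops from $O(N^{-1/4})$ to $O(\sqrt{\ln N/N})$, and the guarantee for bounded spillovers holds without concavity.

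## 1 Introduction

Creators on online platforms increasingly work with generative tools that draw on one another's content. Effort therefore has an external benefit, since it makes other creators more productive. A platform with limited attention to hand out must decide whom to motivate, and the price of motivating one creator depends on who else is working.

Ohayon, Taitler, and Ben-Porat (2026), henceforth OTB, model this situation as the *Content Creation with Spillovers* game. They propose *Provisional Allocation* mechanisms, which reserve a share of attention for each creator and release it in proportion to her quality. Finding the best shares is NP-hard. Their main algorithmic theorem (Theorem 2 there, formalized as Theorems 4 and 5) says that two natural algorithms nevertheless perform well.

Most of the work goes into random instances. The optimal mechanism sees the realized graph, so it may select creators who happen to help each other unusually much. To rule out a large gain from this, OTB identify the exceptional creators, bound their number, discard them, and apply order statistics to the costs of the rest. Is it necessary to single out these creators at all?

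### 1.1 Our Contribution

We show that it is not, and we reprove both parts of the theorem at full strength.

**Theorem 1** (Informal; see Theorems 2 and 3).

- ***Bounded spillovers:*** *Under $(\beta,\eta)$-bounded spillovers, NSR-Solver takes $O(N/\varepsilon^2)$ time and attains welfare at least $\frac{OPT}{(1+\beta)(1+\min\{\eta+N\varepsilon,\lceil\eta\rceil\})}-1$.*
- ***Random interaction graphs:*** *Greedy Cost Selection takes $O(N^2)$ time and, with high probability, attains a $1-O(\sqrt{\ln N/N})$ fraction of the optimal welfare.*

Corollary 1 recovers the exact rate and probability stated by OTB. The simplification has three sources.

**1) A budget inequality.** A creator who receives large spillovers needs only a small share, so she carries little weight in the budget. Lemma 2 turns this into a one-line bound on the total cost of any affordable set. Exceptional creators need not be counted or discarded, and small optimal sets need no separate treatment.

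**2) A cost threshold.** We compare the algorithm with the set of creators whose cost is below a fixed number, instead of with the $k$ cheapest. Every random quantity we estimate is then a sum of independent variables in $[0,1]$. Order statistics and the Dvoretzky–Kiefer–Wolfowitz inequality disappear, and the result holds for every $N$ with an explicit constant.

**3) One comparison of maximizers.** Lemma 1 gives the greatest equilibrium and also replaces the first-order conditions used for bounded spillovers. This removes the concavity assumption. The saving here is more modest, and we keep the outline of OTB's proof.

Complete proofs appear in the appendix.

### 1.2 Related Work

Two bodies of work are relevant: incentive design with spillovers, and the classical tools we borrow.

**Incentive design with spillovers.** The closest work is OTB, whose proof is the only earlier one we know. The model, both algorithms, and the original guarantees are theirs. For bounded spillovers, we retain their plan of inflating an optimal allocation and extracting a valid one from it. For random graphs, we retain their reduction to active sets, their per-player concentration bound, and their union bound over pairs of sets. We prove each of these in the form we need.

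Shares equal to a cost divided by a marginal contribution are familiar from multi-agent contracts (Babaioff, Feldman, and Nisan 2006; Dütting et al. 2023). For graph-based rewards, Deo-Campo Vuong et al. (2024) and Pashkovich and Skitsko (2024) give worst-case additive approximation schemes for the principal's utility. Dasaratha, Golub, and Shah (2024) characterize optimal incentive pay under spillovers.

**Classical tools.** Lemma 1 and Proposition 1 are standard in the theory of supermodular games (Tarski 1955; Milgrom and Roberts 1990; Topkis 1998). Inequality (E5) below is the usual estimate for the cut norm (Frieze and Kannan 1999) of a centered random matrix. Bounding a sum of costs through the terms $\max\{\alpha-c_i,0\}$ is a well-known use of linear programming duality (see, e.g., Ogryczak and Tamir 2003). Lemma 3 is OTB's knapsack lemma, which we prove by averaging on a circle, in the spirit of Katona (1972).

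## 2 Model

We recall the model of OTB.

**Players, efforts and costs.** Each player $i\in[N]$ picks an effort $x_i\in[0,1]$ and pays $c_i(x_i)$. Of the assumptions that OTB place on $c_i$, we need only continuity.

**Quality and spillovers.** Player $i$ produces quality $Q_i(\mathbf x)\in[0,1]$. The function $Q_i$ is twice continuously differentiable and non-decreasing in every coordinate.

**Assumption 1** (Effort Complementarities). *For all $i\ne j$, $\partial^2Q_i/\partial x_i\partial x_j\ge0$ on $[0,1]^N$.*

**Social welfare.** Welfare is $SW(\mathbf x)=\sum_iQ_i(\mathbf x)$, which is non-decreasing in $\mathbf x$.

**Notation.** Vectors are compared coordinatewise. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $z_+=\max\{z,0\}$.

## 3 Provisional Allocation Mechanisms

**Definition 1.** *An* allocation *is a vector $\mathbf p\ge\mathbf 0$ with $\sum_ip_i\le1$. Under the corresponding Provisional Allocation mechanism, player $i$ has utility $U_i(\mathbf x)=p_iQ_i(\mathbf x)-c_i(x_i)$.*

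Given $\mathbf p$, let $\mathrm{BR}_i(\mathbf x)$ be the largest maximizer of $z\mapsto U_i(z,\mathbf x_{-i})$ on $[0,1]$, and let $\mathrm{BR}=(\mathrm{BR}_i)_i$. We compare best responses through the following fact.

**Lemma 1.** *Let $f,g:[0,1]\to\mathbb R$ be continuous, with $f-g$ non-decreasing. Then the largest maximizer of $f$ is at least every maximizer of $g$.*

**Proposition 1** (Greatest Equilibrium). *For every allocation $\mathbf p$, the map $\mathrm{BR}$ is non-decreasing. It has a fixed point $\overline{\mathbf x}(\mathbf p)$ such that*
$$\mathbf x\le \mathrm{BR}(\mathbf x)\quad\Longrightarrow\quad \mathbf x\le\overline{\mathbf x}(\mathbf p).$$
*This profile is the greatest pure Nash equilibrium, and every player weakly prefers it to any other pure equilibrium.*

The platform seeks an allocation that maximizes $SW(\overline{\mathbf x}(\mathbf p))$.

## 4 Approximation under Bounded Spillovers

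**Definition 2** (Bounded Spillovers). *For $\beta,\eta\ge0$, spillovers are $(\beta,\eta)$-bounded if, for all $i$ and $\mathbf x$,*
$$Q_i(\mathbf x)\le(1+\beta)\,Q_i(x_i,\mathbf 0_{-i}),\qquad \frac{\partial Q_i}{\partial x_i}(\mathbf x)\le(1+\eta)\,\frac{\partial Q_i}{\partial x_i}(x_i,\mathbf 0_{-i}).$$

For a share $s\ge0$, let $y_i(s)$ be the largest maximizer of $z\mapsto sQ_i(z,\mathbf 0_{-i})-c_i(z)$. Then $v_i(s)=Q_i(y_i(s),\mathbf 0_{-i})$ is the quality that player $i$ would produce alone. As in OTB, the running time treats this one-player problem as solvable in $O(1)$ time. A *grid allocation* is an allocation whose entries are multiples of $\varepsilon$.

> **Algorithm 1: NSR-Solver (OTB).** Return a grid allocation $\hat{\mathbf p}$ that maximizes the *No Spillovers Relaxation* objective $\sum_iv_i(p_i)$.

**Theorem 2.** *Assume $(\beta,\eta)$-bounded spillovers. Fix $\varepsilon>0$, and let $OPT$ be the maximum of $SW(\overline{\mathbf x}(\mathbf p))$ over grid allocations. Algorithm 1 takes $O(N/\varepsilon^2)$ time, and*
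$$SW(\overline{\mathbf x}(\hat{\mathbf p}))\ge\frac{OPT}{(1+\beta)W}-1,\qquad\text{where } W=1+\min\{\eta+N\varepsilon,\lceil\eta\rceil\}.$$

This is Theorem 4 of OTB without the hypothesis that $Q_i$ is concave in $x_i$.

*Proof Sketch of Theorem 2.* Multiply the optimal shares by $1+\eta$ and round up to the grid, for a total of at most $W$. By Lemma 1, each player now works at least as hard alone as she did at the optimum. Lay the inflated shares around a circle of length $W$ and keep those inside a random window of length one. In expectation this retains a $1/W$ fraction of the quality, less that of one player. Appendix B has the details. ∎

## 5 Approximation under Random Interaction Graphs

In a *graph-based instance*, costs are linear and $c_i\in[0,1]$ denotes a number. Player $i$ pays $c_ix_i/N$ and produces
$$Q_i(\mathbf x)=\frac{x_i}{N}\Big(q_i+\sum_{j\ne i}r_{ij}g_{ij}x_j\Big).$$

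### 5.1 Random Interaction Graphs

**Definition 3** (Random Interaction). *Fix $r,q^\star\in(0,1]$. All parameters are independent. The $q_i$ and $g_{ij}$ take values in $(0,q^\star]$ and have mean $\bar q$, the $r_{ij}$ are $\mathrm{Bern}(r)$, and the $c_i$ are uniform on $[0,1]$.*

Let $\mu=r\bar q\in(0,1]$. Put $a_{ij}=r_{ij}g_{ij}$ for $i\neq j$, and $a_{ii}=q_i$. These entries are independent and lie in $[0,1]$. Their mean is $\mu$ off the diagonal and lies in $[\mu,1]$ on it. For $i\in[N]$ and $S\subseteq[N]$, define
$$B_i(S)=\sum_{j\in S}a_{ij},\qquad c(S)=\sum_{j\in S}c_j .$$
Then $B_i(S)>0$ for $i\in S$, and $SW(\mathbf 1_S)=\frac1N\sum_{i\in S}B_i(S)$. We call $S$ *affordable* if $\sum_{i\in S}c_i/B_i(S)\le1$.

**Observation 1.** *Let $\mathbf p$ be an allocation.*

1. *$\overline{\mathbf x}(\mathbf p)$ is the indicator vector of an affordable set.*
2. *If a set $S$ satisfies $p_iB_i(S)\ge c_i$ for all $i\in S$, then $\overline{\mathbf x}(\mathbf p)\ge\mathbf 1_S$.*

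### 5.2 The GCS Algorithm

> **Algorithm 2: Greedy Cost Selection, GCS (OTB).** Sort the players by increasing cost and find the longest affordable prefix $P$, possibly empty. Return $p^a_i=c_i/B_i(P)$ for $i\in P$, and $p^a_i=0$ for $i\notin P$.

**Theorem 3.** *GCS can be run in $O(N^2)$ time. Let $\mathbf p^\star$ be an optimal allocation for the realized instance. For every $N$ and every $\delta\ge N^{-1/2}$, with probability at least $1-(N+4)e^{-2\delta^2N}$,*
$$SW(\overline{\mathbf x}(\mathbf p^a))\ge\Big(1-\frac{26\,\delta}{\mu^4}\Big)\,SW(\overline{\mathbf x}(\mathbf p^\star)).$$

Taking $\delta=N^{-1/4}$ and using $N+4\le5N\le5e^{\sqrt N}$ gives Theorem 5 of OTB.

**Corollary 1.** *Let $C=26/\mu^4$. For every $N$, GCS attains a $1-CN^{-1/4}$ fraction of the optimal welfare with probability at least $1-5e^{-\sqrt N}\ge1-5e^{-\sqrt N/4}$.*

For $N\geq3$, taking $\delta=\sqrt{\ln N/N}$ instead gives the rate in Theorem 1, with failure probability at most $(N+4)/N^2$.

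The key to Theorem 3 is a deterministic inequality.

**Lemma 2** (Budget Inequality). *If $S$ is affordable, then for every $m>0$,*
$$c(S)\le m+\frac1m\sum_{i\in S}\big(B_i(S)-m\big)_+ .$$

*Proof Sketch of Theorem 3.* Take $m=\mu|S|$. The sum in Lemma 2 is then $O(N^{3/2})$ for all $S$ at once. Up to a small error, a large affordable set therefore has average cost at most $\mu$. With uniform costs, this limits its size to about $\alpha N$, where $\alpha=\min\{2\mu,1\}$, and its welfare to about $\mu\alpha^2N$.

Conversely, the players of cost at most $t$ have total cost about $t^2N/2$, and each receives spillovers of about $\mu tN$ from the group. For $t$ slightly below $\alpha$, they form an affordable prefix with nearly the same welfare. Appendix C has the details. ∎

## 6 Discussion and Future Work

On a dense random graph, the affordability of a threshold set and the size of the optimum both come down to comparing an average cost with the mean spillover $\mu$. This explains why sorting by cost suffices.

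Two questions remain. The logarithm in our rate comes from a union bound over players, and we have not determined the exact order of the loss of GCS. Also, Theorem 3 stays informative when $\mu$ decreases with $N$ only if $\mu\gg(\ln N/N)^{1/8}$, so sparser graphs call for a finer analysis.

## A Proofs Omitted from Section 3

**Proof of Lemma 1.** Let $u$ maximize $g$. For $z\le u$, adding $g(z)\le g(u)$ to $(f-g)(z)\le(f-g)(u)$ gives $f(z)\le f(u)$. Hence $f$ attains its maximum somewhere in $[u,1]$. ∎

**Proof of Proposition 1.** If $\mathbf x\le\mathbf x'$, then $z\mapsto U_i(z,\mathbf x'_{-i})-U_i(z,\mathbf x_{-i})$ is non-decreasing by Assumption 1. Lemma 1 shows that $\mathrm{BR}(\mathbf x)\le\mathrm{BR}(\mathbf x')$.

The set $X=\{\mathbf x:\mathbf x\le\mathrm{BR}(\mathbf x)\}$ contains $\mathbf 0$. Let $\overline{\mathbf x}$ be its coordinatewise supremum. Each $\mathbf x\in X$ satisfies $\mathbf x\le\mathrm{BR}(\mathbf x)\le\mathrm{BR}(\overline{\mathbf x})$, so $\overline{\mathbf x}\le\mathrm{BR}(\overline{\mathbf x})$. Applying $\mathrm{BR}$ to this inequality shows that $\mathrm{BR}(\overline{\mathbf x})\in X$, and therefore $\mathrm{BR}(\overline{\mathbf x})=\overline{\mathbf x}$. In particular, $\overline{\mathbf x}$ is an equilibrium.

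Every pure equilibrium $\mathbf x$ lies in $X$. Hence $\mathbf x\le\overline{\mathbf x}$, and $U_i(\overline{\mathbf x})\ge U_i(x_i,\overline{\mathbf x}_{-i})\ge U_i(\mathbf x)$. ∎

## B Proofs Omitted from Section 4

**Proof of Theorem 2.** We use the following lemma, proved afterwards.

**Lemma 3.** *Let $W\ge1$, $u_i\in[0,1]$ and $w_i\ge0$, with $\sum_iw_i\le W$. Some set $S$ satisfies $\sum_{i\in S}w_i\le1$ and $\sum_{i\in S}u_i\ge\frac1W\sum_iu_i-1$.*

Let $\mathbf p^\star$ be an optimal grid allocation, and let $\mathbf x^\star=\overline{\mathbf x}(\mathbf p^\star)$.

**Step 1 (inflating the shares).** Let $w_i$ be the least multiple of $\varepsilon$ that is at least $(1+\eta)p_i^\star$. Then $w_i\le(1+\eta)p_i^\star+\varepsilon$. Also $w_i\le(1+\lceil\eta\rceil)p_i^\star$, because the right-hand side is one such multiple. Thus $\sum_iw_i\le W$.

By the second inequality of Definition 2, the function $z\mapsto w_iQ_i(z,\mathbf 0_{-i})-p_i^\star Q_i(z,\mathbf x^\star_{-i})$ has non-negative derivative. It is the difference between the objectives maximized by $y_i(w_i)$ and by $x_i^\star$, so Lemma 1 gives $y_i(w_i)\ge x_i^\star$. By the first inequality of Definition 2,
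$$v_i(w_i)\ge Q_i(x_i^\star,\mathbf 0_{-i})\ge\frac{Q_i(\mathbf x^\star)}{1+\beta}.$$

**Step 2 (returning to a valid allocation).** Apply Lemma 3 with $u_i=v_i(w_i)$. Assigning $w_i$ to each $i\in S$ and zero to everyone else is a grid allocation, so
$$\sum_iv_i(\hat p_i)\ge\sum_{i\in S}v_i(w_i)\ge\frac{OPT}{(1+\beta)W}-1.$$
Under $\hat{\mathbf p}$, Proposition 1 gives $\overline x_i=\mathrm{BR}_i(\overline{\mathbf x})\ge\mathrm{BR}_i(\mathbf 0)=y_i(\hat p_i)$. Hence $SW(\overline{\mathbf x}(\hat{\mathbf p}))\ge\sum_iv_i(\hat p_i)$, which proves the guarantee.

**Runtime.** Let $K=\lfloor1/\varepsilon\rfloor$. If $K=0$, there is nothing to compute. Otherwise we use the standard knapsack recursion (Kellerer, Pferschy, and Pisinger 2004). For $b=0,\dots,K$, set $F_0(b)=0$ and
$$F_i(b)=\max_{0\le k\le b}\{F_{i-1}(b-k)+v_i(k\varepsilon)\}.$$
Here $F_i(b)$ is the best value obtainable from the first $i$ players with budget $b\varepsilon$. Filling the table and tracing back from $F_N(K)$ yields $\hat{\mathbf p}$ in $O(NK^2)$ time. ∎

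**Proof of Lemma 3.** On a circle of length $W$, the arcs $[s_i,s_i+w_i)$ with $s_i=\sum_{j<i}w_j$ are disjoint. A uniformly random window $J=[\theta,\theta+1)$ contains each $s_i$ with probability $1/W$. So we may fix $\theta$ with $\sum_{i:s_i\in J}u_i\ge\frac1W\sum_iu_i$.

An arc that starts in $J$ and leaves it contains the point $\theta+1$, so there is at most one such arc. Dropping it loses value at most one. The other arcs that start in $J$ lie inside $J$, and hence have total length at most one. ∎

## C Proofs Omitted from Section 5

We use the inequality of Hoeffding (1963) in the following form. If $Z$ is a sum of at most $n$ independent $[0,1]$-valued variables and $s>0$, then each of the events $Z\ge\mathbb EZ+s$ and $Z\le\mathbb EZ-s$ has probability at most $e^{-2s^2/n}$.

**Proof of Theorem 3.** We may assume $\delta<\mu^4/26$, since otherwise the guarantee is trivial. Set
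$$\alpha=\min\{2\mu,1\},\qquad t=\alpha-\frac{8\delta}{\alpha},\qquad T=\{j:c_j\le t\}.$$
As $\mu\le\alpha\le 1$, we have $\delta\le\alpha^2/16$, and so $\alpha/2\le t\le1$.

**Step 1 (the clean event).** With the players in their original order, consider the inequalities
$$|T|=\sum_j\mathbb 1\{c_j\le t\}\ge(t-\delta)N, \tag{E1}$$
$$c(T)=\sum_jc_j\mathbb 1\{c_j\le t\}\le(t^2/2+\delta)N, \tag{E2}$$
$$B_i(T)=\sum_ja_{ij}\mathbb 1\{c_j\le t\}\ge(\mu t-\delta)N\quad\text{for all }i\in[N], \tag{E3}$$
$$\sum_j(\alpha-c_j)_+\le(\alpha^2/2+\delta)N, \tag{E4}$$
$$\sum_{i\in R}\big(B_i(S)-\mu|S|\big)\le2\delta N^2\quad\text{for all }R,S\subseteq[N]. \tag{E5}$$

Each of the $N+3$ sums in (E1)–(E4) has $N$ independent terms in $[0,1]$. The terms have mean $t$, $t^2/2$, at least $\mu t$, and $\alpha^2/2$, respectively. Each of these inequalities therefore fails with probability at most $e^{-2\delta^2N}$.

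For fixed $R$ and $S$, the sum $\sum_{i\in R}\sum_{j\in S}a_{ij}$ has at most $N^2$ independent terms and mean at most $\mu|R||S|+N$. It exceeds its mean by $N^{3/2}$ with probability at most $e^{-2N}$. Since $N+N^{3/2}\le2\delta N^2$, a union bound shows that (E5) fails with probability at most $4^Ne^{-2N}\le e^{-N/2}\le e^{-2\delta^2N}$.

Thus (E1)–(E5) all hold with probability at least $1-(N+4)e^{-2\delta^2N}$. We assume them from now on.

**Step 2 (the welfare of GCS).** We have $t(2\mu-t)\ge\frac\alpha2(\alpha-t)=4\delta$, that is, $\mu t-\delta\ge t^2/2+\delta>0$. By (E2) and (E3),
$$\sum_{i\in T}\frac{c_i}{B_i(T)}\le\frac{t^2/2+\delta}{\mu t-\delta}\le1.$$
So $T$ is an affordable prefix of the cost order, and the prefix $P$ chosen by GCS contains it. Observation 1 gives $\overline{\mathbf x}(\mathbf p^a)\ge\mathbf 1_P\ge\mathbf 1_T$. By (E1), (E3), and $t^2\ge\alpha^2-16\delta$,
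$$\frac{SW(\overline{\mathbf x}(\mathbf p^a))}{N}\ge(t-\delta)(\mu t-\delta)\ge\mu t^2-2\delta\ge\mu\alpha^2-18\delta>0. \tag{1}$$

**Step 3 (the optimal welfare).** By Observation 1, $\overline{\mathbf x}(\mathbf p^\star)=\mathbf 1_S$ for an affordable set $S$, which is non-empty by (1). Put
$$m=\mu|S|\in(0,N],\qquad D=\sum_{i\in S}\big(B_i(S)-m\big)_+ .$$
Taking $R=\{i\in S:B_i(S)>m\}$ in (E5) gives $D\le2\delta N^2$. We claim that
$$m^2\le(\mu\alpha N)^2+6\delta N^2. \tag{2}$$
If $\alpha=1$, this follows from $|S|\le N$. Otherwise $\alpha=2\mu$, and Lemma 2 and (E4) give
$$2m=\alpha|S|=c(S)+\sum_{i\in S}(\alpha-c_i)\le m+\frac Dm+(\mu\alpha+\delta)N.$$
Subtracting $m$ and multiplying by $2m$, we get
$$2m^2\le2m\cdot\mu\alpha N+6\delta N^2\le m^2+(\mu\alpha N)^2+6\delta N^2,$$
which is (2). Since $\sum_{i\in S}B_i(S)\le|S|m+D=m^2/\mu+D$, we conclude that
$$\frac{SW(\overline{\mathbf x}(\mathbf p^\star))}{N}\le\mu\alpha^2+\frac{8\delta}{\mu}. \tag{3}$$

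Dividing (1) by (3) proves the guarantee:
$$\frac{SW(\overline{\mathbf x}(\mathbf p^a))}{SW(\overline{\mathbf x}(\mathbf p^\star))}\ge1-\frac{18\delta+8\delta/\mu}{\mu\alpha^2}\ge1-\frac{26\,\delta}{\mu^4}.$$

**Runtime.** After sorting, the values $B_i(P)$ for all prefixes $P$ are the partial sums of the rows of $(a_{ij})$, and take $O(N^2)$ time to compute. Each of the $N$ non-empty prefixes is then tested in $O(N)$ time. ∎

**Proof of Observation 1.** The utility $U_i$ is linear in $x_i$. Hence $\mathrm{BR}_i(\mathbf x)=1$ if $p_i\big(q_i+\sum_{j\ne i}a_{ij}x_j\big)\ge c_i$, and $\mathrm{BR}_i(\mathbf x)=0$ otherwise. The fixed point $\overline{\mathbf x}(\mathbf p)$ is therefore some $\mathbf 1_S$ with $c_i/B_i(S)\le p_i$ for all $i\in S$. Summing over $S$ proves Part 1. The hypothesis of Part 2 says that $\mathbf 1_S\le\mathrm{BR}(\mathbf 1_S)$, so Proposition 1 applies. ∎

**Proof of Lemma 2.** For $i\in S$, let $p_i=c_i/B_i(S)$. These shares sum to at most one. Since $c_i\le1$, we have $p_i\le1/m$ whenever $B_i(S)>m$. Therefore
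$$c(S)=m\sum_{i\in S}p_i+\sum_{i\in S}p_i\big(B_i(S)-m\big)\le m+\frac1m\sum_{i\in S}\big(B_i(S)-m\big)_+ .\qquad∎$$
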